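# Co-Training and Expansion: Optimal Use of Unlabeled Data, Even When It Is Corrupted

Claude

*Autonomous unpublished manuscript*

## Abstract

Co-training uses unlabeled examples with two views to grow a small set of confident predictions into an accurate classifier. Balcan, Blum and Yang proved that it succeeds when the positive class is $\epsilon$-expanding and each view is learnable from positive data. Their theorem needs noise-free data and a fresh sample in every round.

We determine how much unlabeled data this problem requires, and we remove the need for noise-free data without asking more of the base learners. Let $d$ be the VC dimension, and let $\tau$ be the smaller of the target error and the initial coverage. Then $\Theta\big((d\log(1/\epsilon)+\log(1/\delta))/(\epsilon\tau)\big)$ unlabeled examples are necessary and sufficient. One efficient algorithm attains this bound in $O(\frac1\epsilon\log\frac1\tau)$ rounds, with no false positives, even if an adversary rewrites an $\Omega(\epsilon\tau/d)$ fraction of the sample. We also prove lower bounds for the noise rate and for the number of rounds.

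## 1 Introduction

When labels are scarce and each example comes with two descriptions, a classifier for one description can supply training data to a classifier for the other. This is the co-training method of Blum and Mitchell [7]. Its first analyses required the views to be independent, or only weakly dependent, given the label [7, 1]. Balcan, Blum and Yang [5] replaced these conditions by $\epsilon$-expansion of the positive class, for base learners that learn from positive data with one-sided error. Starting from confident sets of mass $\rho_{init}$, their algorithm reaches error $\epsilon_{fin}$ in $O(\frac1\epsilon\log\frac1{\epsilon_{fin}}+\frac1{\epsilon\rho_{init}})$ rounds.

That theorem leaves two questions open. The first is how much unlabeled data is needed. Each round trains on new examples to error $\epsilon\epsilon_{fin}/8$, so even with optimal learners and a large initial set the total is of order $\frac{d}{\epsilon^2\epsilon_{fin}}\log\frac1{\epsilon_{fin}}$. The second is what happens under noise. One example whose views disagree can carry confidence into the negative class, and the heuristic analysis and experiments of [5] show accuracy eventually collapsing.

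To our knowledge, later work settles neither question in this model. Wang and Zhou [18] study co-training through the disagreement of the classifiers, and their result for expanding views assumes that confident predictions are correct. Wei et al. [19] and Lang et al. [15] use related expansion conditions to bound the error of classifiers that do well on a training objective, but they do not obtain such classifiers efficiently from learners for the separate views. Uniform convergence on unlabeled data, in the manner of Balcan and Blum [4], leads to a noise-free bound of order $\frac d{\epsilon\tau}\log\frac1{\epsilon\tau}$, where $\tau=\min(\epsilon_{fin},\rho_{init})$. This too turns out not to be tight.

Our main theorem says that a single pool of $n$ unlabeled examples, $k$ of them rewritten by an adversary, suffices as soon as
$$n\ \ge\ C\,\frac{d\log(2/\epsilon)+\log(1/\delta_{fin})+dk}{\epsilon\tau}.$$
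For $k=0$ we prove a matching lower bound for all algorithms, in all five parameters. In particular, the factor $\log(1/\epsilon)$ is unavoidable, although supervised learning of the same classes needs no logarithmic factor [10, 12]. The base learners are those of [5] and need not tolerate any noise. This matters for classes such as conjunctions, where an efficient agnostic learner would yield one for DNF [14].

The algorithm uses $O(\frac1\epsilon\log\frac2\tau)$ rounds. For clean, fresh data this count can already be read off the recurrence in [5]. What is new is that it holds with a smallest possible pool and under corruption.

Several of our tools are borrowed. Learning from subsamples small enough to be clean is due to Kearns and Li [13], and a noise-tolerant closure algorithm for supervised learning was given by Auer and Cesa-Bianchi [3]. We use the sampling lemma of Gärtner and Welzl [11], Hanneke's device of applying VC bounds inside the previous error region [12], and a thinning argument from percolation theory [2]. The main new step handles the phase in which the confident sets are still small, where there is no small error region to work in.

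Section 2 gives the assumptions, Section 3 the algorithm and its analysis, and Section 4 the lower bounds. Appendix A treats a wider family of base learners.

## 2 Notation, Definitions, and Assumptions

Examples $x=\langle x_1,x_2\rangle$ are drawn from a distribution $D$ on $X_1\times X_2$. Hypotheses are identified with sets. The targets $c_1\in H_1$ and $c_2\in H_2$ satisfy $x_1\in c_1\Leftrightarrow x_2\in c_2$ almost surely, and $X^+=c_1\times c_2$. We are given initial sets $S_i^0\subseteq c_i$ such that the event $W=\{x:x_1\in S_1^0\text{ or }x_2\in S_2^0\}$ has probability at least $\rho_{init}$. Throughout, $\tau=\min(\epsilon_{fin},\rho_{init})$, logarithms are to base 2, and we make the usual measurability assumptions.

A pair $S=(S_1,S_2)\in H_1\times H_2$ is **safe** if $S_1\subseteq c_1$ and $S_2\subseteq c_2$. Pairs are ordered by inclusion in both views. Let $S^\wedge$ be the event that $x_i\in S_i$ for both $i$, and $S^\vee$ the event that this holds for some $i$. Define
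$$U(S)=W\cup S^\vee,\qquad F(S)=U(S)\setminus S^\wedge,$$
$$u(S)=\Pr(U(S)),\qquad \mathrm{miss}(S)=\Pr(X^+\setminus S^\wedge).$$
Thus $U(S)$ holds the examples known to be positive, and the **frontier** $F(S)$ holds those that some view has yet to learn. If $S$ is safe, each of the predictors $S_1$, $S_2$ and $S^\vee$ has error at most $\mathrm{miss}(S)$.

### 2.1 Assumption about the base learners

As in the main theorem of [5], algorithm $\mathcal A_i$ PAC-learns $H_i$ from positive examples, and its output is a member of $H_i$ contained in the target. We take $\emptyset\in H_i$, which adds at most one to the VC dimension and does not affect expansion. Learnability makes the VC dimensions finite, and $d\ge1$ denotes a bound on both.

Such a learner computes closures, as Natarajan observed [17] (see also [6]). Let $A$ be a finite nonempty subset of some member of $H_i$. Run $\mathcal A_i$ on the uniform distribution over $A$ with error parameter $1/(2|A|)$. Every member containing $A$ could be the target, so the output lies inside all of them. If the run succeeds, the output also contains $A$. Hence there is a least member $\mathrm{cl}(A)\in H_i$ containing $A$, and $\mathcal A_i$ finds it with any desired confidence. Put $\mathrm{cl}(\emptyset)=\emptyset$.

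Call an entry of a list $B$ **essential** if it is outside the closure of the other entries. The set $E$ of essential entries is shattered, because $\mathrm{cl}(E')\cap E=E'$ for every $E'\subseteq E$. So at most $d$ entries are essential.

We assume nothing about $\mathcal A_i$ on data that include negative points. It is stopped at its usual time bound, and an invalid output is read as $\emptyset$.

### 2.2 The expansion assumption

**Definition 1** ([5]) *For $0<\epsilon\le1$, the positive class is $\epsilon$-**expanding** with respect to $H_1\times H_2$ if every safe pair satisfies*
$$\Pr(S^\vee\setminus S^\wedge)\ \ge\ \epsilon\min\big[\Pr(S^\wedge),\ \Pr(X^+\setminus S^\vee)\big].$$

In [5] these probabilities are conditioned on $X^+$, which scales both sides equally. Nothing is assumed about the negative class. We use the definition through the following consequence, valid for all safe $S$:
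$$\Pr(F(S))\ \ge\ \tfrac\epsilon2\min[u(S),\mathrm{miss}(S)].\tag{1}$$
This is immediate if $\Pr(F(S))$ is at least half the minimum. Otherwise $\Pr(S^\wedge)\ge u(S)/2$ and $\Pr(X^+\setminus S^\vee)\ge\mathrm{miss}(S)/2$, and Definition 1 applies.

### 2.3 Assumption about the unlabeled data

A **clean sample** of $n$ examples is drawn from $D$. An adversary inspects it and replaces at most $k$ examples by arbitrary ones, as in the nasty noise model [9]. The algorithm receives the resulting **pool** and the bound $k$.

This covers the imperfect views of [5, Section 4]. If the views disagree with probability $\eta$, let $D$ be the distribution conditioned on agreement. The distribution of positives is unchanged, and by a Chernoff bound $k=\lceil2\eta n+\log(1/\delta)\rceil$ is valid with probability $1-\delta$.

## 3 The Main Result

We make the assumptions of Section 2. The algorithm reuses one pool and holds a vote before trusting any point.

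A **vote** on a list $A$ of points of $X_i$ consists of $R$ independent trials. Each trial keeps every entry independently with probability $q=1/(10k)$ and runs $\mathcal A_i$, with confidence parameter $1/100$, to compute the closure of the kept entries. An entry of $A$ is **accepted** if more than half of the $R$ outputs contain it. If $k=0$, all entries are accepted without any trials.

Start with $S^{(0)}=(\emptyset,\emptyset)$. In round $t=0,\dots,N-1$, collect the pool examples lying in $U(S^{(t)})$. For $i=1,2$, hold a vote on their $i$th views, and use $\mathcal A_i$ to compute $S_i^{(t+1)}$, the closure of all points accepted so far in view $i$. The output is $S^{(N)}$.

We need four lemmas. The first shows that a vote removes all the negative points, so errors do not accumulate from round to round.

**Lemma 1** *Suppose $A$ has at most $n$ entries, of which at most $k$ lie outside $c_i$. With probability at least $1-ne^{-R/8}$, every accepted entry lies in $c_i$ and at most $81dk$ entries are rejected.*

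**Proof:** Assume $k\ge1$. In one trial, let $B$ be the list of kept entries that lie in $c_i$. Call the trial good if no other entry is kept and the learner succeeds. This has probability at least $0.89>7/8$, and a good trial outputs $\mathrm{cl}(B)\subseteq c_i$.

For an entry $x$ in $c_i$, let $p_x=\Pr(x\notin\mathrm{cl}(B))$. Since $x$ is kept independently of the other entries, it is an essential entry of $B$ with probability at least $qp_x$. Hence $\sum_xp_x\le d/q=10dk$, and at most $80dk$ entries have $p_x>1/8$.

Every other entry in $c_i$ belongs to a trial's output with probability at least $3/4$. An entry outside $c_i$ does so with probability at most $1/8$. By Hoeffding's inequality, the vote goes the wrong way on any one of these with probability at most $e^{-R/8}$. A union bound finishes the proof. ∎

The other lemmas concern only clean data. Call a safe pair $S$ **stable** for a list $Z$ of clean examples if no entry of $Z$ lies in $F(S)$. Starting from $(\emptyset,\emptyset)$, repeat the update
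$$S_i\leftarrow\mathrm{cl}\{x_i:x\in Z\cap U(S)\}\qquad(i=1,2).$$
The pairs increase, remain safe, and stop at a stable pair $T(Z)$. By induction on the updates, $T(Z)$ is contained in every pair that is stable for $Z$. Two facts follow. Adding examples can only enlarge $T(Z)$, and adding examples outside $U(T(Z))$ leaves it unchanged.

The next lemma says that a new block of examples either raises the known mass from $s$ to $2s$ or brings the missed mass down to $s$. The point is that the block size has no factor $\log(1/s)$.

**Lemma 2** *There is an absolute constant $C_1$ for which the following holds. Fix $Z_0$, let $G=T(Z_0)$, and let $0<s\le u(G)$. Let $Z$ consist of $m$ new examples from $D$, where $m$ is even and $\lambda:=\epsilon sm\ge C_1d\log(2/\epsilon)$. Put $S=T(Z_0\cup Z)$. Then the event*
$$\mathcal B:\qquad\mathrm{miss}(S)>s\quad\text{and}\quad\min[u(S),\mathrm{miss}(G)]\le2s$$
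*has probability at most $2^{-\lambda/32}$.*

**Proof:** Let $\ell$ be the number of entries of $Z$ in $U(S)\setminus G^\wedge$. We first show that
$$\Pr(\mathcal B\text{ and }\ell>8sm)\le2^{-4sm}.\tag{2}$$
If $\mathrm{miss}(G)\le2s$, then $\ell$ is at most the number of entries in the fixed event $X^+\setminus G^\wedge$. So $\mathbb E\,2^\ell\le e^{2sm}\le2^{4sm}$, and Markov's inequality gives (2).

Otherwise $\mathcal B$ implies $u(S)\le2s$. We may assume $s<1/8$, since $\ell\le m$. Draw $m$ further examples $Y$ and put $S^*=T(Z_0\cup Z\cup Y)$. Given any $Z$ in the event of (2), $Y$ avoids $U(S)$ with probability at least $(1-2s)^m\ge2^{-4sm}$. In that case $S^*=S$, so more than $8sm$ of the $2m$ new entries lie in $U(S^*)$, and all of these belong to $Z$. But $S^*$ does not depend on the order of the $2m$ entries, so by symmetry this last event has probability at most $2^{-8sm}$. Dividing by $2^{-4sm}$ gives (2).

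Now split $Z$ into halves $Z',Z''$ and put $S'=T(Z_0\cup Z')$. Then $G\subseteq S'\subseteq S$. On $\mathcal B$ we have $u(S')\ge s$ and $\mathrm{miss}(S')>s$, so (1) gives $\Pr(F(S'))\ge\epsilon s/2$. Since $Z''$ is independent of $S'$, a Chernoff bound gives
$$\Pr\big(\mathcal B\text{ and }F(S')\text{ has fewer than }\lambda/8\text{ entries of }Z''\big)\le e^{-\lambda/32}.\tag{3}$$

It remains to treat the case that $\ell\le8sm$ and $F(S')$ has at least $\lambda/8$ entries of $Z''$. Condition on $Z$ up to order, which fixes $S$ and $\ell$. Since $F(S')\subseteq U(S)\setminus G^\wedge$, the entries in $F(S')$ are among the $\ell$ entries counted above. By Sauer's lemma in each view, frontiers cut out at most $(8esm/d)^{2d}$ subsets of these entries. The subset cut out by $F(S')$ avoids $Z'$, because $S'$ is stable. A fixed subset of size at least $\lambda/8$ avoids the random half $Z'$ with probability at most $2^{-\lambda/8}$. So this case has probability at most
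$$\Big(\frac{8e\lambda}{\epsilon d}\Big)^{2d}2^{-\lambda/8}\le2^{-\lambda/16}\tag{4}$$
when $C_1$ is large. For large $C_1$, the bounds (2), (3) and (4) sum to at most $2^{-\lambda/32}$. ∎

**Lemma 3** *Let $\alpha=2^{-14}$, and suppose $\epsilon\tau n\ge C_2d\log(2/\epsilon)$ for a large enough absolute constant $C_2$. With probability at least $1-2^{-\alpha\epsilon\tau n}$, every safe $S$ with $\mathrm{miss}(S)>\tau$ has more than $\alpha\epsilon\tau n$ entries of the clean sample in its frontier.*

**Proof:** We first show that a sample $Z$ of any fixed size at least $n/4$ satisfies
$$\Pr\big(\mathrm{miss}(T(Z))>\tau\big)\le2^{-4\alpha\epsilon\tau n}.\tag{5}$$
Let $s_j=2^j\tau$ for $0\le j\le J$, where $J\ge 0$ is least with $s_J\ge1/2$. Choose even integers $m_j$ between $2^{-j/2}n/64$ and $2^{-j/2}n/32$. These exist because $2^{-j/2}n\ge\tau n\ge C_2$. As $2\sum_jm_j<n/4$, we can reserve two blocks of size $m_j$ for each $j$, all disjoint. Note that $\epsilon s_jm_j\ge2^{j/2}\epsilon\tau n/64$.

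We add blocks one at a time and apply Lemma 2 to each, supposing that $\mathcal B$ never occurs. Initially $u=\Pr(W)\ge s_0$. For $j=0,1,\dots$, add the first block of size $m_j$ and take $s=s_j$. Either $\mathrm{miss}\le s_j$ afterwards and we stop, or $u>s_{j+1}$ and we continue. Since $u\le1$, we stop at some $j^*\le J$.

Next, for $j=j^*-1,\dots,0$, add the second block of size $m_j$. Beforehand we have $u\ge s_j$ and $\mathrm{miss}\le2s_j$, so afterwards $\mathrm{miss}\le s_j$. We end with $\mathrm{miss}\le\tau$, and the unused examples can only help. The total failure probability is at most $2\sum_j2^{-2^{j/2}\epsilon\tau n/2048}$, which gives (5) for large $C_2$.

Now let $\mathcal E$ be the event that the conclusion of the lemma fails. Keep each entry of the clean sample independently with probability $1/2$, obtaining $Z$. Given a sample in $\mathcal E$, fix a pair $S$ witnessing the failure. With probability at least $2^{-\alpha\epsilon\tau n}$, none of its frontier entries is kept. Then $S$ is stable for $Z$, so $\mathrm{miss}(T(Z))\ge\mathrm{miss}(S)>\tau$.

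On the other hand, $Z$ is an i.i.d. sample given the kept positions, and $|Z|\ge n/4$ except with probability $e^{-n/8}$. By (5),
$$\Pr(\mathcal E)\le2^{\alpha\epsilon\tau n}\big(e^{-n/8}+2^{-4\alpha\epsilon\tau n}\big)\le2^{-\alpha\epsilon\tau n}.\qquad∎$$

Lemma 3 will keep the algorithm moving. A cruder estimate shows that it moves quickly most of the time. Write $\#E$ for the number of entries of the clean sample in $E$.

**Lemma 4** *Let $n\ge d$ and $\Gamma=d\log(en/d)+\log(4/\delta_{fin})$. There is an absolute constant $C_3\ge1$ such that, with probability at least $1-\delta_{fin}/4$, the following hold for all safe $S$. Each $E\in\{U(S),F(S),X^+\setminus S^\wedge\}$ satisfies*
$$\#E\le2n\Pr(E)+C_3\Gamma,\qquad n\Pr(E)\le2\,\#E+C_3\Gamma,\tag{6}$$
*and*
$$\#F(S)\ \ge\ \tfrac\epsilon8\min\big[\#U(S),\ \#(X^+\setminus S^\wedge)\big]-C_3\Gamma.\tag{7}$$

**Proof:** For a family with growth function $\Pi$, the Vapnik–Chervonenkis relative deviation bounds [8, Theorem 5.1] give both inequalities of (6), uniformly and with probability $1-\delta$, with additive term $O(\log(8\Pi(2n)/\delta))$. Here $\Pi(2n)\le3(2en/d)^{2d}$. For (7), apply the second inequality of (6) to $F(S)$, then (1), and then the first inequality to the other two events. ∎

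**Theorem 1** *There is an absolute constant $C$ for which the following holds. Suppose*
$$n\ge C\,\frac{d\log(2/\epsilon)+\log(1/\delta_{fin})+dk}{\epsilon\tau}\qquad\text{and}\qquad N\ge\frac C\epsilon\log\frac2\tau.$$
*Run the algorithm with $R=\lceil8\ln(8nN/\delta_{fin})\rceil$, computing the closures that end each round with confidence parameter $\delta_{fin}/(8N)$. With probability at least $1-\delta_{fin}$, every $S^{(t)}$ is safe and $\mathrm{miss}(S^{(N)})\le\epsilon_{fin}$.*

**Proof:** If $S^{(t)}$ is safe, each uncorrupted example in $U(S^{(t)})$ is positive in both views. Lemma 1 then applies to both votes. If these votes and the two closure computations succeed, $S^{(t+1)}$ is safe and contains $S^{(t)}$. By induction and a union bound, all rounds succeed with probability at least $1-\delta_{fin}/2$. The conclusions of Lemmas 3 and 4 together fail with probability at most $\delta_{fin}/2$. Assume from now on that nothing fails.

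Let $a_t=\#(S^{(t)})^\wedge$, $f_t=\#F(S^{(t)})$ and $n^+=\#X^+$. The clean sample has $a_t+f_t$ entries in $U(S^{(t)})$. At most $k$ of them were replaced, and at most $162dk$ are rejected in one of the views. The rest are covered in both views after the round. Hence
$$a_{t+1}\ge a_t+f_t-163dk.\tag{8}$$

Call round $t$ unfinished if $\mathrm{miss}(S^{(t)})>\tau$. Since the pairs increase, the unfinished rounds come first, and it suffices to count them. In such a round Lemma 3 gives $f_t>\alpha\epsilon\tau n$, which is at least $326dk$ for large $C$. So
$$a_{t+1}-a_t\ \ge\ f_t/2\ \ge\ \alpha\epsilon\tau n/2.\tag{9}$$

The function $\frac dn\log\frac{en}d$ decreases for $n\ge d$. At $n=d\log(2/\epsilon)/(\epsilon\tau)$ it is at most $3\epsilon\tau\log(2/\tau)$. Therefore $\Gamma\le4\epsilon\tau n\log(2/\tau)$. Put
$$y_t=\min(a_t,n^+-a_t),\qquad\Delta=64C_3\tau n\log(2/\tau).$$
If $y_t<\Delta$, then $a_t$ lies in one of two intervals of length $\Delta$. By (9), this happens in at most $2+4\Delta/(\alpha\epsilon\tau n)=O(\frac1\epsilon\log\frac2\tau)$ unfinished rounds.

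If $y_t\ge\Delta$, then (7) gives $f_t\ge\epsilon y_t/16$, and so $a_{t+1}-a_t\ge\epsilon y_t/32$. Either $a_t$ grows by a factor of at least $1+\epsilon/32$, or $n^+-a_t$ is multiplied by at most $1-\epsilon/32$. Both quantities are monotone, and both lie in $[\tau n,n]$ in such a round. So there are $O(\frac1\epsilon\log\frac2\tau)$ of these rounds as well. ∎

The algorithm makes $2N(R+1)$ calls to the learners, or $2N$ when $k=0$, each with error parameter at least $1/(2n)$. It therefore runs in polynomial time whenever they do. Writing $\eta=k/n$, the error bound is
$$O\Big(\frac{d\log(2/\epsilon)+\log(1/\delta_{fin})}{\epsilon n}+\frac{d\eta}\epsilon\Big),$$
provided that this bound is at most $\rho_{init}$. Since $N$ can be arbitrarily large, no early stopping is needed to avoid the collapse described in [5].

## 4 Lower Bounds

In this section $d\ge5$, and $\epsilon,\epsilon_{fin},\rho_{init},\delta_{fin}$ are below a small absolute constant. An algorithm **succeeds** if, on every instance satisfying Section 2 with these parameters, it outputs with probability at least $1-\delta_{fin}$ a predictor on $X_1\times X_2$ of error at most $\epsilon_{fin}$. Unless stated otherwise, it knows the classes, has unlimited time, and may make errors of both kinds. All classes below are closed under intersection, so the closure algorithm serves as their learner [17].

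We regard examples as weighted edges of a bipartite graph. An edge is **cut** by $S$ if it lies in $S^\vee\setminus S^\wedge$. In Sections 4.1 and 4.2 there is a positive **hub** edge $\langle o,o'\rangle$. The initial sets are $\emptyset$ and $\{o'\}$, and every nonempty hypothesis contains the hub vertex of its view. Expansion is trivial if $S_1$ or $S_2$ is empty, so we check it only for pairs containing $o$ and $o'$.

A **leg** is a path of $L$ edges starting at $o$, each of weight $w$. To **break** it at position $\theta$ is to give its $\theta$th edge weight zero and to make all later vertices negative. If a leg has a positive edge of weight $w$ outside $S^\vee$, it also has a cut edge of weight $w$. Consequently:

$(*)$ The positive leg edges outside $S^\vee$ weigh at most $L$ times as much as the cut edges.

### 4.1 Unlabeled examples

**Theorem 2** *Even for $k=0$, every successful algorithm needs*
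$$n=\Omega\Big(\frac{d\log(1/\epsilon)+\log(1/\delta_{fin})}{\epsilon\tau}\Big).$$

**Proof:** We prove the bound first with $\epsilon_{fin}$ and then with $\rho_{init}$ in place of $\tau$.

*Dependence on $\epsilon_{fin}$.* Take $r\le d$ legs, with $L=\lfloor1/\epsilon\rfloor$ and $w=100\epsilon_{fin}/(rL)$. Break leg $j$ at $\theta_j$, and put the remaining weight on the hub. A nonempty hypothesis consists of the vertices of its view in the hub and in an initial segment of each leg. These classes have VC dimension at most $r$, and they can be realized by axis-parallel boxes in $\mathbb R^r$. Expansion follows from $(*)$.

Let $r=d$, choose $\theta$ uniformly from $\{1,\dots,L\}^d$, and suppose $n\le\ln(L-1)/(2w)$. Given the sample, $\theta_j$ is uniform on the unseen positions of leg $j$. Let $\theta'$ be an independent draw from the conditional distribution of $\theta$.

The number of unseen positions of leg $j$ other than $\theta_j$ has mean $\mu=(L-1)(1-w)^n\ge1$. Its variance is at most $\mu$, by negative correlation. It is therefore nonzero with probability at least $\mu^2/(\mu+\mu^2)\ge1/2$, so $\Pr(\theta_j\ne\theta_j')\ge1/4$.

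By symmetry, when $\theta_j\ne\theta_j'$ they form a uniform pair of distinct positions. On average $(L-2)/3\ge L/6$ edges lie strictly between them. These edges have weight $w$ and opposite labels in the two instances. The algorithm has the same expected error against $\theta$ and $\theta'$, so its expected error on the legs is at least $wdL/48$. That error is never more than $wdL$. Hence it exceeds $wdL/100=\epsilon_{fin}$ with probability more than $1/100$. Success thus requires $n>\ln(L-1)/(2w)$, which is the first term.

For the second term, take $r=1$ and $\theta_1\in\{1,L\}$. Every sample avoiding edges $1$ and $L$ is equally likely in the two instances, and no predictor has error at most $\epsilon_{fin}$ in both. So $2\delta_{fin}\ge(1-w)^n\ge e^{-2wn}$.

*Dependence on $\rho_{init}$.* We use secret sharing from codes [16]. We need a random $(b,z)\in\{0,1\}\times\{0,1\}^r$, with $b$ uniform, that has two properties. Outcomes with different $b$ differ in at least $r/20$ coordinates of $z$. Any fewer than $r/20$ coordinates of $z$ are jointly independent of $b$.

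For $r=1$, take $z=b$. For large $r$, take a uniform word of a binary linear code of length $r+1$ whose distance and dual distance are at least $(r+1)/10$. A random code of dimension $\lfloor (r+1)/2\rfloor$ has both properties, by the Gilbert–Varshamov union bound. We can thus choose $r=\Omega(d)$ with $2r+3\le d$.

Take $r$ pairs of legs, with $L=2\lfloor1/(120\epsilon)\rfloor$ and $w=\rho_{init}/(rL)$. As $L$ is even, the tips of the legs lie in $X_1$. In pair $j$, leave leg $z_j$ intact and break the other at an independent uniform position. Give the hub weight $\rho_{init}$. Divide the remaining weight equally between two isolated edges $g_0,g_1$, of which only $g_b$ is positive. Each weighs at least $1/4$.

Let $H_i$ consist of $\emptyset$ and all intersections of possible targets. A shattered set has at most one vertex from each leg, so the VC dimension is at most $2r+3$.

If $g_b\in S^\vee$, expansion follows from $(*)$. Otherwise $S_1$ is contained in a target with the opposite value of $b$, and so it omits the tips of at least $r/20$ intact legs. The cut then weighs at least $\rho_{init}/(20L)\ge3\epsilon\rho_{init}$, while $\Pr(S^\wedge)\le3\rho_{init}$. So the instance is $\epsilon$-expanding.

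Suppose $n\le(\ln L)/(1600w)$. Condition on which examples fall on the hub, on $g_0$, on $g_1$, and in each pair of legs. This information is independent of $(b,z)$.

Consider a pair $j$ receiving $m\le\frac L2\ln L$ examples. Given $z_j$, their density relative to uniform sampling from the $2L$ edges is $Y/\mu$. Here $Y$ counts the unseen edges of leg $1-z_j$, and $\mu=L(1-\frac1{2L})^m\ge\sqrt L$. Under uniform sampling, $Y$ has mean $\mu$ and variance at most $\mu$. The laws for $z_j=0$ and $z_j=1$ are therefore within total variation distance $\mu^{-1/2}\le L^{-1/4}\le1/400$. By Markov's inequality, a pair receives more than $\frac L2\ln L$ examples with probability at most $1/400$.

Two laws at distance $v$ share a component of mass $1-v$. So the sample can be generated by a procedure that inspects only a random set of coordinates of $z$, chosen independently of $(b,z)$, of expected size at most $r/200$. With probability at least $0.9$ it inspects fewer than $r/20$ coordinates, and then the sample is independent of $b$. The algorithm thus mislabels $g_0$ or $g_1$ with probability at least $0.45$. This gives the first term.

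For the second term, take $r=1$ and always break at the first edge. The two distributions differ only in which first edge is present, so again $2\delta_{fin}\ge(1-w)^n$. ∎

### 4.2 Corrupted examples

**Theorem 3** *Consider a successful algorithm that tolerates $k$ corruptions.*

*(a) If it also has no false positives with probability at least $1-\delta_{fin}$, then $k/n=O(\epsilon\epsilon_{fin}/d)$.*

*(b) If its only access to the classes is through $Q\ge1$ calls to the learners, where $\ln(100Q)\le(d-3)/2$, then $k/n=O(\epsilon\tau\log(2Q)/d)$.*

**Proof:** (a) Use the first family of Theorem 2 with $r=d$, and suppose $k\ge10wn$. Let $\theta^*=(L,\dots,L)$, and let $\theta^j$ differ from it only in breaking leg $j$ at position $1$. Under $\theta^j$, the adversary replaces each copy of the last edge of leg $j$ by its first edge. The result is distributed as a clean sample for $\theta^*$, and the budget suffices with probability at least $0.9$.

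Edges $2,\dots,L-1$ of leg $j$ are negative under $\theta^j$. So under $\theta^*$ the algorithm labels all of them negative with probability at least $0.9-\delta_{fin}\ge3/4$. With probability at least $1/2$, it does so on at least half the legs. Its error is then at least $d(L-2)w/2>\epsilon_{fin}$, a contradiction.

(b) Put $r=d-3$ and $p=\ln(100Q)/r\le1/2$. Let $V$ contain each point of $[M]=\{1,\dots,M\}$ independently with probability $1-p$. Take $M$ so large that $|V|\ge2r$ with probability at least $0.99$.

The graph consists of the hub, two isolated edges $g_0,g_1$, and the edges $\langle x,o'\rangle$ for $x\in V$. The last group shares weight $4\epsilon\tau$ equally. If $\tau=\rho_{init}$, the hub has weight $\tau$ and $g_0,g_1$ share the rest equally. Otherwise $g_0,g_1$ have weight $2\tau$ each and the hub has the rest. For a uniform bit $b$, the negative vertices are the ends of $g_{1-b}$ and the points of $[M]\setminus V$.

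Let $H_1$ consist of $\emptyset$, $c_1$, and all sets containing $o$ and fewer than $r$ points of $[M]$. Let $H_2$ consist of $\emptyset$ and all sets containing $o'$. Both have VC dimension at most $d$. If $S_1=c_1$, expansion is trivial. Otherwise, when $|V|\ge2r$, the cut weighs at least $2\epsilon\tau$ and the minimum in Definition 1 is at most $2\tau$.

Call a training set large if it has at least $r$ distinct points of $[M]$. The learners return closures, and they report failure if no hypothesis contains the training set. Their answers on sets that are not large do not depend on $(V,b)$.

The adversary replaces each example $\langle x,o'\rangle$ with $x\in V$, with probability $1-|V|/M$, by one whose first view is uniform on $[M]\setminus V$. The pool is then independent of $(V,b)$. If $k\ge400\epsilon\tau pn$, the budget suffices with probability at least $0.99$.

Simulate the algorithm on this pool, answering every large call with failure. The simulation is independent of $(V,b)$, so it mislabels $g_0$ or $g_1$ with probability at least $1/2$. It differs from the real run only if some large training set lies in $c_1$, which has probability at most $Q(1-p)^r\le0.01$. The algorithm therefore fails with probability at least $0.47$ on some valid instance. Hence $k<400\epsilon\tau pn$. ∎

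### 4.3 Rounds

**Theorem 4** *Suppose a successful algorithm trains the learners only on examples covered by the initial sets or by hypotheses from earlier rounds, and predicts positive only on examples covered by those sets or by its hypotheses. Then it needs $\Omega(\frac1\epsilon\log\frac1\tau)$ rounds, even with unlimited clean data.*

**Proof:** Let $X_1$ and $X_2$ be the even and the odd integers, all labeled positive. Give edge $t$, which joins $t$ and $t+1$, weight proportional to $(1+\epsilon)^{-|t|}$. The hypotheses are the sets $X_i\cap(-\infty,a]$ with $a\in\mathbb Z\cup\{\pm\infty\}$, and the learners return closures.

Moving away from edge $0$ in either direction, the weight beyond an edge is $1/\epsilon$ times its own. If edge $0$ is cut, this gives expansion directly. If it is not, every edge on the opposite side of the partition lies beyond the first cut edge in one of the two directions, and expansion follows again.

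For $m\ge0$, the edges $t\ge m$ weigh more than $\frac12(1+\epsilon)^{-m}$, as do the edges $t\le-m$. Let the initial sets consist of the vertices at most $-\lfloor\log_{1+\epsilon}\frac1{2\rho_{init}}\rfloor$. Each round advances the largest confident vertex by at most one. The error exceeds $\epsilon_{fin}$ until that vertex reaches $\lfloor\log_{1+\epsilon}\frac1{2\epsilon_{fin}}\rfloor$. ∎

## 5 Conclusions

Under the expansion and learning assumptions of [5], Theorems 1 and 2 determine the unlabeled sample complexity of co-training up to a constant factor. The algorithm attaining it withstands adversarial corruption, although its base learners need not withstand any.

The other two lower bounds are narrower. The noise tolerance is optimal up to a constant among algorithms with no false positives when $\epsilon_{fin}\le\rho_{init}$. Among black-box algorithms in the range of Theorem 3(b), it is optimal up to the logarithm of the number of calls. The number of rounds is optimal among algorithms that train only on confident examples. We do not know whether other uses of the learners can save rounds.

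## References

[1] S. Abney. Bootstrapping. In *Proc. ACL*, 2002.

[2] M. Aizenman, J. T. Chayes, L. Chayes, J. Fröhlich, and L. Russo. On a sharp transition from area law to perimeter law in a system of random surfaces. *Communications in Mathematical Physics*, 92, 1983.

[3] P. Auer and N. Cesa-Bianchi. On-line learning with malicious noise and the closure algorithm. *Annals of Mathematics and Artificial Intelligence*, 23:83–99, 1998.

[4] M.-F. Balcan and A. Blum. A discriminative model for semi-supervised learning. *JACM*, 57(3), 2010.

[5] M.-F. Balcan, A. Blum, and K. Yang. Co-training and expansion: Towards bridging theory and practice. In *NIPS*, 2004.

[6] S. Ben-David, F. Mansouri, A. Mehrotra, and M. Zampetakis. Surprises in proper positive-only learning. arXiv:2606.28309, 2026.

[7] A. Blum and T. Mitchell. Combining labeled and unlabeled data with co-training. In *Proc. COLT*, 1998.

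[8] S. Boucheron, O. Bousquet, and G. Lugosi. Theory of classification: A survey of some recent advances. *ESAIM: Probability and Statistics*, 9, 2005.

[9] N. Bshouty, N. Eiron, and E. Kushilevitz. PAC learning with nasty noise. *Theoretical Computer Science*, 288(2), 2002.

[10] M. Darnstädt. The optimal PAC bound for intersection-closed concept classes. *Information Processing Letters*, 115(4), 2015.

[11] B. Gärtner and E. Welzl. A simple sampling lemma: Analysis and applications in geometric optimization. *Discrete & Computational Geometry*, 25, 2001.

[12] S. Hanneke. Refined error bounds for several learning algorithms. *JMLR*, 17, 2016.

[13] M. Kearns and M. Li. Learning in the presence of malicious errors. *SIAM Journal on Computing*, 22(4), 1993.

[14] M. Kearns, R. Schapire, and L. Sellie. Toward efficient agnostic learning. *Machine Learning*, 17, 1994.

[15] H. Lang, D. Sontag, and A. Vijayaraghavan. Theoretical analysis of weak-to-strong generalization. arXiv:2405.16043, 2024.

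[16] J. L. Massey. Minimal codewords and secret sharing. In *Proc. 6th Joint Swedish-Russian Workshop on Information Theory*, 1993.

[17] B. K. Natarajan. On learning Boolean functions. In *Proc. STOC*, 1987.

[18] W. Wang and Z.-H. Zhou. Theoretical foundation of co-training and disagreement-based algorithms. arXiv:1708.04403, 2017.

[19] C. Wei, K. Shen, Y. Chen, and T. Ma. Theoretical analysis of self-training with deep networks on unlabeled data. In *ICLR*, 2021.

## A  Learners that do not compute closures

The argument of [5] also applies when $\mathcal A_i$ learns only a smaller concept class, using hypotheses from $H_i$. Closures need not exist in that case. Our algorithm still works if each $\mathrm{cl}(B)$ is replaced by the output of $\mathcal A_i$ on the uniform distribution over $B$. For $B\subseteq c_i$, a successful run returns $h\in H_i$ with $B\subseteq h\subseteq c_i$. The cost is one logarithmic factor.

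**Theorem 5** *Suppose $\mathcal A_i$ is guaranteed to learn only the true target, from positive data and with one-sided error, and that its outputs lie in a class $H_i$ of VC dimension at most $d$. Then Theorem 1 holds with its condition on $n$ replaced by $n\ge d$ and*
$$\epsilon\tau n\ge C\big((k+1)d\log(en/d)+\log(1/\delta_{fin})\big).$$

**Proof:** For $k\ge1$, let $K=10k(d\ln(en/d)+5)$. In Lemma 1, require also of a good trial that its output omit at most $K$ of the entries in $c_i$. By Sauer's lemma, the probability that some hypothesis omits more than this and yet contains $B$ is at most $(en/d)^de^{-qK}\le e^{-5}$. A trial is thus still good with probability at least $7/8$.

Redefine $p_x$ as the probability that the trial is good and omits $x$. Then $\sum_xp_x\le K$, and Lemma 1 holds with $8K+k$ rejections. Safety follows as before. Moreover, (8) holds with $163dk$ replaced by some $K'=O(kd\log(en/d))$, where $K'=0$ if $k=0$.

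For large $C$ we have $K'+C_3\Gamma\le\epsilon\tau n/64$. Lemma 4 does not use closures, and (6) gives $\#U(S^{(t)})\ge\max(a_t,\tau n/4)$. So whenever $n^+-a_t\ge\tau n/4$, inequality (7) yields
$$a_{t+1}-a_t\ge\tfrac\epsilon{16}\min\big[\max(a_t,\tau n/4),\ n^+-a_t\big].$$
Hence $n^+-a_t$ falls below $\tau n/4$ within $O(\frac1\epsilon\log\frac2\tau)$ rounds. It can rise by at most $K'$ in a round, and it falls whenever it is at least $\tau n/4$. It therefore never again exceeds $\tau n/4+K'$. Finally, (6) gives
$$n\cdot\mathrm{miss}(S^{(N)})\le\tau n/2+2K'+C_3\Gamma\le\tau n.\qquad∎$$
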